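# A SHORT PROOF OF THE GOODSELL–HANSON THEOREM ON THE ROBBINS–MONRO PROCESS

Claude

*Autonomous unpublished manuscript*

Goodsell and Hanson proved almost sure convergence of the scalar Robbins–Monro process when the errors may grow linearly with the state and their dominating tail has either an $L\log L$ moment, or a first moment together with a bound on truncated means. We give a short proof of their theorem, with the same assumptions on the errors, step sizes and regression functions. Once the increments are divided by $1+|x_n|$, one tail estimate and one pathwise inequality suffice.

## 1. Introduction

Let $m$ be an unknown function whose value at any chosen point can be observed only with a random error. To solve $m(\theta)=\alpha$, Robbins and Monro [11] take an observation $y_n$ at the current estimate $x_n$ and move to

$$x_{n+1}=x_n-a_n(y_n-\alpha). \tag{1}$$

The usual proofs that $x_n\to\theta$ almost surely require a moment of order greater than one. Goodsell and Hanson [5, Theorem 1] obtained convergence under conditions at or near the first moment, while allowing $m$ to depend on $n$ and the errors to grow linearly in $|x_n|$. Their proof excludes in turn large jumps, oscillation, finite limits other than $\theta$, and infinite limits.

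This note shows that these possibilities need no separate treatment. Take $\theta=0$ and measure each increment in units of $1+|x_n|$. The errors then have tail bounds which do not involve the state. On the positive half-line the recursion becomes multiplicative, and $1-s\le e^{-s}$ bounds a whole excursion, however long or high it is.

The theorem is stated in Section 2. Section 3 compares the argument with earlier ones, Section 4 gives the proof, and Section 5 comments on sharpness.

## 2. The model and the theorem

We take $\alpha=\theta=0$ and number the hypotheses as in [5]. Given real random variables $x_1,y_1,y_2,\dots$ and constants $a_n$, let

$$x_{n+1}=x_n-a_ny_n. \tag{2}$$

Put $\mathcal F_n=\sigma(x_1,y_1,\dots,y_{n-1})$. The conditional law of $y_n$ given $\mathcal F_n$ is assumed to depend only on $n$ and $x_n$, and to have a finite mean $m_n(x)$ when $x_n=x$. The error is $\xi_n=y_n-m_n(x_n)$. Throughout, $K$ is a fixed positive constant, $\#$ denotes cardinality, and $x\vee c=\max(x,c)$.

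The standing hypotheses are these.

**(3)** Each $a_n$ is positive, and $\#\{n: a_n\ge a\}\le K/a$ for all $a>0$.

**(4a)** Given $c>0$, for all sufficiently large $n$ the inequality $x\,m_n(x)\ge0$ holds throughout $|x|\ge c$.

**(4b)** Whenever $0<c<B<\infty$,
$$\sum_n a_n\inf_{c\le x\le B}m_n(x)=+\infty,\qquad \sum_n a_n\sup_{-B\le x\le -c}m_n(x)=-\infty .$$

**(5)** $|m_n(x)|\le K(1+|x|)$ for all $n$ and $x$.

**(6)** There is a nonincreasing function $F$ on $[0,\infty)$, with $F(0)=1$ and $F(\infty)=0$, such that for all $n$, all $x$ and all $t\ge0$,
$$P\{|\xi_n|\ge t(1+|x|)\mid x_n=x\}\le F(t).$$

**THEOREM** (Goodsell and Hanson). *Let the process (2) satisfy (3)–(6). Then $x_n\to0$ almost surely, provided that either*

$$\int_1^\infty t\log t\,|dF(t)|<\infty, \tag{7}$$

*or both of the following hold:*

$$\int_1^\infty t\,|dF(t)|<\infty; \tag{8}$$

*to each $c>0$ there correspond $d>0$, $\varepsilon\in(0,1)$ and $N$ such that*

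$$\big|E\{\xi_nI_{\{|\xi_n|\le t/a_n\}}\mid x_n=x\}\big|\le(1-\varepsilon)|m_n(x)|\qquad(n\ge N,\ |x|\ge c,\ t\ge d). \tag{9}$$

Observe that (7) implies (8), and that (3) implies $a_n\to0$. No moment of $x_1$ is assumed.

## 3. The method and its relation to earlier work

Blum [1] first proved almost sure convergence, for bounded variances. The model with varying $m_n$ goes back to Burkholder [2]. The only earlier proof of the full theorem known to us is the one in [5].

That proof consists of five lemmas and a closing moment argument. Lemmas 1 and 2 there estimate three series by rearranging multiple sums. Here all three estimates come from the single bound (11). Lemmas 3, 4 and 5 there deal with jumps, upcrossings and nonzero finite limits. The errors are summed only while $x_n$ lies in a bounded interval, so escape to infinity requires a second truncation and a recursion for expectations. Here the inequality (14) replaces all four of these steps. We truncate once, and we separate (7) from (9) once, before examining the path.

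Several ingredients are borrowed. Truncating and centering is Kolmogorov's method, and its combination with a counting function of the weights is that of Jamison, Orey and Pruitt [6]. Reducing the problem to a deterministic recursion perturbed by a convergent series follows Blum [1] and Derman and Sacks [3]. The use of (9) to absorb the truncation bias is from [5], whose last step also truncates at a level proportional to $|x_n|$.

The closest precedent for our normalization is in Karandikar, Rao and Vidyasagar [8]. They divide the errors by $1+\max_{k\le n}\|x_k\|$ and then argue pathwise. They impose a contraction condition on a fixed regression function, whereas (4) permits a drift that vanishes as $n$ or $|x|$ grows. Jiang and Xiao [7, Appendix A] combine the Derman–Sacks method with a multiplicative rescaling, under second moment assumptions.

Among other later results, Nguyen, Nguyen, Nguyen and Maguluri [10] treat linearly growing errors by a Lyapunov argument, assuming a moment of order $p>1$. Li [9] gives a necessary and sufficient condition for convergence with a fixed regression function, and applies it to i.i.d. errors, including the case $p=1$. Evans and Weber [4] give convergence conditions stated directly in terms of the increments. (Our descriptions of these last two papers rest on their abstracts.)

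## 4. Proofs

Apart from Tonelli's theorem and the first Borel–Cantelli lemma, we use only the $L^2$ martingale convergence theorem: if $D_n$ are martingale differences with $\sum ED_n^2<\infty$, then $\sum D_n$ converges almost surely.

Define

$$u_n=\frac{a_n\xi_n}{1+|x_n|},\qquad v_n=\frac{a_nm_n(x_n)}{1+|x_n|},\qquad s_n=u_n+v_n,$$

so that (2) reads

$$x_{n+1}=x_n-(1+|x_n|)\,s_n. \tag{10}$$

**LEMMA.** *Suppose that (3), (6) and (8) hold. Fix $d>0$ and let $b_n=E\{u_nI_{\{|u_n|\le d\}}\mid\mathcal F_n\}$. Then, almost surely, $u_n\to0$ and $\sum(u_n-b_n)$ converges. Under (7), $\sum u_n$ also converges almost surely.*

**PROOF.** Let $Z\ge0$ have distribution $|dF|$, that is, $P\{Z>t\}=F(t+)$. Condition (8) says that $EZ<\infty$, and (7) says that $E[Z\log^+Z]<\infty$. By (6), $P\{|u_n|>t\}\le P\{a_nZ>t\}$. In particular $u_n$ is integrable, and $E\{u_n\mid\mathcal F_n\}=0$.

Let $A=\max_n a_n$ and $t>0$. By (3), the number of $n$ with $a_nZ>t$ is at most $KZ/t$, and it is zero unless $AZ>t$. Taking expectations gives

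$$H(t):=\sum_nP\{|u_n|>t\}\le\frac Kt\,E\big[ZI_{\{AZ>t\}}\big]. \tag{11}$$

Since $H(t)$ is finite for every $t>0$, the Borel–Cantelli lemma gives $u_n\to0$ almost surely.

The martingale differences $D_n=u_nI_{\{|u_n|\le d\}}-b_n$ satisfy

$$\sum_nED_n^2\le\sum_nE\big[u_n^2I_{\{|u_n|\le d\}}\big]\le\int_0^d2tH(t)\,dt\le2Kd\,EZ<\infty .$$

So $\sum D_n$ converges almost surely. Since $D_n=u_n-b_n$ eventually, so does $\sum(u_n-b_n)$.

Finally, $b_n=-E\{u_nI_{\{|u_n|>d\}}\mid\mathcal F_n\}$, and therefore

$$\sum_nE|b_n|\le d\cdot H(d)+\int_d^\infty H(t)\,dt\le K\,EZ+K\,E\big[Z\log^+(AZ/d)\big].$$

Under (7) this is finite, so $\sum b_n$, and hence $\sum u_n$, converges almost surely. ∎

**PROOF OF THE THEOREM.** The hypotheses are preserved when $x_n$, $y_n$, $m_n(x)$ are replaced by $-x_n$, $-y_n$, $-m_n(-x)$. It is therefore enough to fix $c>0$ and show that $\limsup x_n\le c$ almost surely.

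If (7) holds, put $\varepsilon=1$ and $w_n=u_n$. Otherwise take $d$ and $\varepsilon$ from (9) and put $w_n=u_n-b_n$. In this second case, (9) with $t=d(1+|x|)$ shows that $|b_n|\le(1-\varepsilon)|v_n|$ when $n$ is large and $x_n>c$.

By (5), $|v_n|\le Ka_n\to0$. The Lemma thus shows, in both cases, that almost surely $s_n\to0$ and $\sum w_n$ converges. Discard the exceptional null sets and fix a sample point. By (4a) and the choice of $w_n$, there is an $N$ such that for all $n\ge N$ we have $|s_n|<1$ and

$$x_n>c\quad\Longrightarrow\quad v_n\ge0\ \text{ and }\ s_n\ge w_n+\varepsilon v_n . \tag{12}$$

When $|s|<1$, the function $x\mapsto x-(1+|x|)s$ is increasing. Replacing $x_n$ by $x_n\vee c$ on the right of (10) therefore gives

$$1+x_{n+1}\le\big(1+(x_n\vee c)\big)(1-s_n)\le\big(1+(x_n\vee c)\big)e^{-s_n}\qquad(n\ge N). \tag{13}$$

Suppose that $N\le k<n$ and that $x_j>c$ for all $k<j<n$. Iterating (13) and using (12), we obtain

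$$1+x_n\le\big(1+(x_k\vee c)\big)\exp\Big(r_k-\varepsilon\sum_{k<j<n}v_j\Big), \tag{14}$$

where every $v_j$ in the sum is nonnegative and

$$r_k=|s_k|+\sup_{l>k}\Big|\sum_{k<j<l}w_j\Big| .$$

The numbers $r_k$ are finite and tend to zero, because $s_k\to0$ and $\sum w_j$ converges.

If for some $k\ge N$ we had $x_j>c$ for all $j>k$, then (14) would confine these $x_j$ to a bounded interval $[c,B]$. Since its left side would exceed $1$, it would also give $\sum_{j>k}v_j<\infty$. This contradicts (4b), because

$$(1+B)\,v_j\ge a_jm_j(x_j)\ge a_j\inf_{c\le x\le B}m_j(x)\qquad(j>k).$$

Hence $x_k\le c$ for infinitely many $k$. For large $n$, let $k(n)$ be the last such index before $n$. Then $k(n)\to\infty$, and (14) yields

$$1+x_n\le(1+c)\,e^{r_{k(n)}}\longrightarrow1+c .$$

Thus $\limsup x_n\le c$. ∎

## 5. Remarks on sharpness

The proof uses a little less than the theorem assumes. Condition (9) is needed only at the single level $t=d(1+|x|)$. Condition (5) serves only to make $v_n\to0$, so its constant may be replaced by constants $K_n$ with $a_nK_n\to0$. Condition (6) enters only through its unconditional consequence $P\{|\xi_n|\ge t(1+|x_n|)\}\le F(t)$.

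The bound (11) cannot in general be improved by more than a constant factor. Suppose that $a_n=1/n$ and that each $|\xi_n|/(1+|x_n|)$ has the law of $Z$. For $z>t$ there are at least $z/(2t)$ indices $n$ with $z/n>t$. Consequently

$$H(t)\ge\frac1{2t}E\big[ZI_{\{Z>t\}}\big],\qquad \int_1^\infty H(t)\,dt\ge\tfrac12E[Z\log^+Z].$$

In this case (7) is exactly the condition for $\sum E\big[|u_n|I_{\{|u_n|>1\}}\big]$ to be finite. Without (7) the truncation bias need not be summable and can overcome a weak drift, as the example in [5, Section 5] shows. Condition (9) prevents this by leaving the fraction $\varepsilon$ of the drift that appears in (12).
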